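# Doubly Exponential Ill-Conditioning of the Gauss-Newton System for Nondegenerate Lovász Theta Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gauss-Newton method of Doan, Kruk and Wolkowicz for semidefinite programming, SDP, has a full rank Jacobian and converges quadratically near a unique, strictly complementary optimum. We show how weak this guarantee can be for the Lovász theta problem of an unweighted graph.

For each $k\ge2$ we construct a graph on $n=7k+4$ nodes whose theta problem has a unique, strictly complementary primal-dual optimum. Let $\delta=10^{-2^{k-2}}$. The Gauss-Newton equations have a nonoptimal root within distance $13\delta$ of the optimum. The Jacobian at the optimum has condition number at least $1/(50n\delta)$ under every preconditioner that acts separately on the primal and dual variables. Moreover, a piecewise linear path in a fixed wide neighborhood of the central path needs $\Omega(\log(1/\epsilon)/\log n)$ segments to reduce the gap from $1$ to $\epsilon$, for all $\epsilon\ge3\delta^4$. The doubly exponential form of the condition number bound is best possible.

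## 1 Introduction

We construct Lovász theta problems that satisfy the usual nondegeneracy assumptions and yet are doubly exponentially ill-conditioned. The graphs are explicit and small. One has 95 nodes, and its Gauss-Newton Jacobian at the optimum has condition number above $10^{2044}$, even after optimal block diagonal preconditioning.

### 1.1 Motivation and Central Problem

Let $\mathcal G$ be a graph with $n$ nodes and edge set $\mathcal E$, and let $E$ be the matrix of all ones. The theta number [11] is the common optimal value of

$$\vartheta=\max\{E\cdot X:\ \operatorname{trace}X=1,\ X_{ij}=0\ \ \forall ij\in\mathcal E,\ X\succeq0\} \tag{1.1}$$

and

$$\vartheta=\min\{z:\ Z=zI+M-E\succeq0,\ M=M^T \text{ supported on }\mathcal E\}. \tag{1.2}$$

Doan, Kruk and Wolkowicz [4] eliminate the linear constraints and apply the Gauss-Newton method to $ZX=\mu I$. The Jacobian is

$$J(\Delta X,\Delta Z)=Z\,\Delta X+\Delta Z\,X,$$

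where $\Delta X,\Delta Z$ satisfy the homogeneous linear constraints. We use the coordinates of [4, Section 3.1]. Near the optimum their algorithm *crosses over*: it sets $\mu=0$ and takes full steps without maintaining semidefiniteness.

We call $\mathcal G$ *nondegenerate* if (1.1) and (1.2) have unique optimal solutions $X^*,Z^*$ and $X^*+Z^*\succ0$; see [1]. Then $J$ has full rank at the optimum [10], and [4, Theorem 1] gives a ball on which the full step iteration converges quadratically. The radius depends on the smallest eigenvalue of $J^TJ$, for which no estimate is given there. Random graphs with 100 nodes behave well in the tests in [4].

The data in (1.1) are zeros and ones, and both problems are strictly feasible. One might therefore hope that nondegeneracy yields useful bounds in terms of $n$ alone. We show that it does not. Throughout,

$$k\ge2,\qquad n=7k+4,\qquad \delta=10^{-2^{k-2}}.$$

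Our graph $\mathcal G_k$ has $n$ nodes and the following properties.

1. It is nondegenerate, and $0<\vartheta-(3k+2)\le3\delta^4$ (Theorem 1).
2. No ball of radius greater than $13\delta$ around the optimum is a region of convergence to it for the full step iteration (Theorem 2).
3. At the optimum, every preconditioner that separates primal and dual variables leaves a condition number of at least $1/(50n\delta)$ (Theorem 3). This covers all the preconditioners constructed in [4].
4. A feasible pair with gap at most $2\delta^4$ can have an error above $1/20$ in an entry of $Z$ (Theorem 4).
5. Path following along line segments in a wide neighborhood converges at best linearly until the gap reaches $3\delta^4$, whatever search direction is used (Theorem 5).

Repeated squaring in SDP goes back to Khachiyan's example; see [16]. Large forward errors with tiny residuals occur in [17], and in the recent instances without strict complementarity in [15]; see also [18]. These constructions choose the constraint matrices freely. Condition numbers of nondegenerate SDPs are studied in [14], and uniqueness and stability for the theta problems of odd cycles are proved in [3]. We know of no earlier superpolynomial lower bound on the conditioning of nondegenerate theta problems. The main difficulty is to carry out the squarings in an unweighted graph while keeping both optima unique.

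### 1.2 Outline

Section 2 recalls the vector form of the theta problem and solves a weighted pentagon. In Section 3 we link pentagons into the graphs $\mathcal G_k$ and prove nondegeneracy. Section 4 contains the lower bounds and a doubly exponential upper bound. Sample values and concluding remarks are in Section 5.

## 2 Lovász Theta Function Problem

### 2.1 Vector Formulation

The material in this subsection is standard; see, e.g., [7, 9, 10].

A *configuration* consists of a unit vector $h$ and a vector $x_i$ for each node, such that

$$\|x_i\|^2=\langle h,x_i\rangle=:p_i,\qquad \langle x_i,x_j\rangle=0\quad\forall ij\in\mathcal E .$$

Its *value* is $W=\sum_ip_i$. We have $\|h-x_i\|^2=1-p_i$, and $p_i+p_j\le1$ on each edge. If $W>0$, the matrix $X=(\langle x_i,x_j\rangle/W)$ is feasible for (1.1), with objective value $\|\sum x_i\|^2/W\ge W$. Hence $W\le\vartheta$.

A *certificate* is a nonnegative quadratic form in scalar variables,

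$$\Omega=\theta h^2-2h\sum_ix_i+\sum_ix_i^2+2\sum_{ij\in\mathcal E}y_{ij}x_ix_j. \tag{2.1}$$

Let $Y$ be the symmetric matrix of the multipliers $y_{ij}$, with zeros elsewhere, and set

$$Z=\theta(I+Y)-E. \tag{2.2}$$

Minimizing (2.1) over $h$ gives $x^TZx/\theta$, attained at $h=\sum x_i/\theta$. Thus $Z$ is feasible for (1.2) with value $\theta$, and $Z$ and $\Omega$ have the same nullity.

We evaluate $\Omega$ on vectors by reading products as inner products. On a configuration this gives

$$\Omega=\theta-W. \tag{2.3}$$

**Lemma 1.** *Let $X$ be feasible for (1.1), with $E\cdot X\ge\vartheta-\tau>0$. Then there is a configuration with $W\ge\vartheta-\tau$ and*

$$\sum_i\Big(\sqrt{X_{ii}}-\sqrt{p_i/W}\Big)^2\le 2\tau/\vartheta .$$

*If $\tau=0$, then also $X=(\langle x_i,x_j\rangle/\vartheta)$.*

*Proof.* Write $X_{ij}=\langle b_i,b_j\rangle$. Let $h$ be the unit vector along $\sum b_i$, and let $x_i$ be the projection of $h$ on the span of $b_i$. This is a configuration, and

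$$\sqrt{E\cdot X}=\sum_i\langle h,b_i\rangle\le\sum_i\sqrt{p_i}\,\|b_i\|\le\sqrt W .$$

So $W\ge\vartheta-\tau$, and the unit vectors $(\|b_i\|)_i$ and $(\sqrt{p_i/W})_i$ have inner product at least $1-\tau/\vartheta$. If $\tau=0$, equality holds throughout, which gives $b_i=x_i/\sqrt\vartheta$. □

**Lemma 2** ([10])**.** *For a nondegenerate graph, $J$ is injective at the optimum.*

*Proof.* In a suitable orthonormal basis, $X^*=\operatorname{Diag}(\Lambda,0)$ and $Z^*=\operatorname{Diag}(0,\Gamma)$, with $\Lambda,\Gamma$ positive diagonal matrices. A null vector of $J$ satisfies $\Delta Z_{11}=0$, $\Delta X_{22}=0$ and $\Delta Z_{21}=-\Gamma\Delta X_{21}\Lambda^{-1}$. The linear constraints give $\Delta X\cdot\Delta Z=0$, so the off-diagonal blocks vanish. Small steps along $(\Delta X,\Delta Z)$ then preserve optimality, and uniqueness gives $\Delta X=\Delta Z=0$. □

### 2.2 A Weighted Pentagon

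We use the same letter for a node, its scalar variable, and its vector. Consider the 5-cycle with nodes $c,u,g,f,t$, in this order, and put

$$F=f+g,\qquad D=f-g,\qquad U=u+t .$$

We need a two-parameter deformation of Lovász's solution for this graph [11]. For $0<s\le\frac12$ and $1\le\kappa\le2$, define

$$\alpha=\frac{\kappa^2}{\kappa+2s^2},\qquad \nu=\frac{2\alpha s}{\kappa},\qquad \gamma=\frac{\kappa-2s^2}{2\kappa(1-s)},\qquad w=\frac{1-s}{\gamma}. \tag{2.4}$$

Here $w$ will act as the weight of $c$, and $\alpha$ as the weight of $f$ and $g$. Substitution gives

$$w\gamma+s=1,\qquad w\gamma^2+\frac{s^2}\kappa=\frac12,\qquad \frac{\alpha^2}\kappa+\frac{\nu^2}2=\alpha . \tag{2.5}$$

If $s<\frac12$, then

$$0<2\gamma-1=\frac{s(\kappa-2s)}{\kappa(1-s)}\le s . \tag{2.6}$$

In this case we also define $q=\nu^2/(2\gamma-1)$ and $\rho=(\alpha+s\gamma q)/\kappa$. We have

$$\alpha+s\nu=\kappa,\qquad \alpha\nu+sq=\kappa\gamma q . \tag{2.7}$$

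The second identity holds because $\alpha\nu/q$ and $\kappa\gamma-s$ both equal $(\kappa-2s)/(2(1-s))$.

**Lemma 3.** *Let $s<\frac12$ and $\alpha\le1$. Suppose that $\|h\|=1$, $u-t=\nu D$ and $c=h-\gamma U$. These vectors form a configuration for the 5-cycle if and only if, for some $P\ge0$,*

$$\begin{gathered}\langle h,F\rangle=\|F\|^2=\|D\|^2=P,\qquad \langle F,U\rangle=\nu P,\\ \|U\|^2=qP,\qquad\langle h,U\rangle=\gamma qP,\qquad D\perp h,F,U.\end{gathered} \tag{2.8}$$

*In that case $o:=h-(\alpha F+sU)/\kappa$ is orthogonal to $f,g,u,t$, and*

$$\|o\|^2=\langle h,o\rangle=1-\rho P .$$

*Such vectors exist for $P=1/\rho$, and $1/\rho\le1$.*

*Proof.* We have $f,g=(F\pm D)/2$ and $u,t=(U\pm\nu D)/2$.

Suppose the vectors form a configuration. Then $\langle h,D\rangle=\|f\|^2-\|g\|^2=\langle F,D\rangle$. From $c\perp u-t$ we get $\langle h,D\rangle=\gamma\langle U,D\rangle$. From $\langle u,g\rangle=\langle t,f\rangle$ we get $\langle U,D\rangle=\nu\langle F,D\rangle$. Since $\gamma\nu<1$, all three inner products vanish.

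Next, $f\perp g$ gives $\|D\|^2=\|F\|^2=\langle h,F\rangle=:P$, and $u\perp g$ gives $\langle F,U\rangle=\nu P$. The condition $c\perp U$ gives $\langle h,U\rangle=\gamma\|U\|^2$. Finally, $\|u\|^2=\langle h,u\rangle$ reads $\|U\|^2+\nu^2P=2\gamma\|U\|^2$. This proves (2.8). The same equations, read backwards, prove the converse.

By (2.7), $o\perp F,U$, and clearly $o\perp D$. This gives the claims about $o$.

For existence, let $P=1/\rho$. Since $q>\nu^2$, there are vectors $F,U,D$ with the mutual inner products in (2.8). Set $h=(\alpha F+sU)/\kappa$. Then (2.7) gives the remaining inner products, and $\|h\|^2=\rho P=1$. Lastly, $P=\langle h,F\rangle\le\sqrt P$. □

## 3 A Chain of Pentagons

### 3.1 The Graphs

The graph $\mathcal G_k$ is built as follows.

- For $0\le j\le k$, take a 5-cycle $c_j,u_j,g_j,f_j,t_j$.
- For $1\le j\le k$, add a node $d_j$ adjacent to $u_j,t_j,f_{j-1},g_{j-1}$.
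- For $1\le j\le k-1$, add a node $o_j$ adjacent to $u_j,t_j,f_j,g_j$.
- Join every two nodes of
$$R=\{f_0,g_0,\dots,f_{k-1},g_{k-1},f_k\},$$
except for the pairs of the form $g_{j-1}f_j$ or $g_{j-1}g_j$.

There are $5(k+1)+k+(k-1)=7k+4$ nodes.

The idea is this. At the optimum $d_j$ duplicates $c_j$, and so gives it weight 2. This is exactly the weight at which a pentagon stops beating its best stable set. The previous pentagon lowers the weight to $2-\lambda_j$. The resulting gain, of order $\lambda_j^2$, is passed on as $\lambda_{j+1}$. The edges added in the last step carry zero multipliers, and serve only to make the primal optimum unique.

### 3.2 Choice of Parameters

Pentagon $j$ has parameters $(s_j,\kappa_j)$, and we index the quantities of Section 2.2 accordingly. Put $\lambda_j=1-\alpha_{j-1}$ for $j\ge1$.

**Lemma 4.** *There are parameters with $0<s_j<\frac12$, $1\le\kappa_j\le2$ and $0<\lambda_j\le\frac13$, and numbers $P_j>0$, such that*

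$$w_0=1,\qquad w_j=2-\lambda_j\ \ (1\le j\le k),\qquad \kappa_j=1\ \ (0<j<k),\qquad \alpha_k=1, \tag{3.1}$$

$$P_k=1/\rho_k,\qquad P_{j-1}=\gamma_j^2q_jP_j\ \ (1\le j\le k),\qquad P_0=1/\rho_0 . \tag{3.2}$$

*They satisfy*

$$s_1\le0.1,\qquad s_{j+1}\le0.6\,s_j^2\ \ (1\le j<k),\qquad P_{j-1}\le1.5\,s_jP_j\ \ (1\le j\le k), \tag{3.3}$$

$$s_k\le\min\{0.006,\delta^2\},\quad 0<\kappa_k-1\le2s_k^2,\quad 0<\kappa_0-1\le s_k^2,\quad 2\gamma_0-1\le s_k/8 . \tag{3.4}$$

*Proof.* We first treat a pentagon with $j\ge1$. For $j<k$ set $\kappa=1$. For $j=k$ set $\kappa=(1+\sqrt{1+8s^2})/2\le1+2s^2$, which makes $\alpha=1$. In both cases

$$w=\frac{2(1-s)^2}{1-m(s)},\qquad m(s)=\frac{2s^2}{\kappa}\le2s^2,\qquad 0\le m'(s)\le4s .$$

For the derivative when $j=k$, note that $m=\kappa-1$. Logarithmic differentiation shows that $w$ decreases strictly on $[0,0.1]$. On this interval,

$$2-w\ge\frac{2s(2-3s)}{1-2s^2}\ge3.4\,s .$$

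Hence each $\lambda_j\in(0,0.34]$ determines, continuously, a unique $s_j\in(0,0.1]$ with $w_j=2-\lambda_j$, and $s_j\le0.3\lambda_j$. For $j<k$ we get $0<\lambda_{j+1}\le2s_j^2$, so the recursion continues.

Thus every $\lambda_1\in(0,0.34]$ determines the parameters of pentagons $1,\dots,k$. It also determines $P_k,\dots,P_0$ through the first two equations of (3.2). By (2.6),

$$\gamma^2q\le\frac{(1+s)^2(1-s)}{1-2s}\,s\le1.5\,s\qquad(s\le0.1).$$

This proves (3.3) and the first two bounds in (3.4).

For $j=0$, let $\varphi=(\sqrt5-1)/2$, choose $\gamma_0\in[\frac12,\varphi]$, and set

$$s_0=1-\gamma_0,\qquad \kappa_0=\frac{2(1-\gamma_0)^2}{1-2\gamma_0^2}=1+\frac{(2\gamma_0-1)^2}{1-2\gamma_0^2}.$$

Then (2.4) returns this $\gamma_0$, together with

$$w_0=1,\qquad \alpha_0=\frac{1-\gamma_0}{(1+\gamma_0)(1-2\gamma_0^2)} .$$

The logarithmic derivative of $\alpha_0$ is $4\gamma_0/(1-2\gamma_0^2)-2/(1-\gamma_0^2)>0$. So $\lambda_1$ decreases from $\frac13$ to $0$ on this interval.

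As $\gamma_0\downarrow\frac12$, we have $\rho_0\to\infty$, while $P_0$ has a positive limit. As $\gamma_0\uparrow\varphi$, $\rho_0$ stays bounded, while $P_0\le1.5s_1\to0$. By continuity, $\rho_0P_0=1$ for some $\gamma_0\in(\frac12,\varphi)$. Fix such a value.

We have $s_0\gamma_0\le\frac14$, $\nu_0\le1$ and $2\gamma_0-1<\frac14$. Therefore $\rho_0\le1/(2(2\gamma_0-1))$, that is, $2\gamma_0-1\le P_0/2$. By (3.3), $P_0\le0.15\cdot1.5\,s_k\le s_k/4$. Since $1-2\gamma_0^2>\frac15$, the last two bounds in (3.4) follow. □

### 3.3 The Optimal Solution

**Theorem 1.** *The graph $\mathcal G_k$ is nondegenerate, with $\operatorname{rank}X^*=2k+2$ and $\vartheta=3k+\kappa_0+\kappa_k$. In particular,*

$$0<\vartheta-(3k+2)\le3s_k^2\le3\delta^4 .$$

*Proof.* **The certificate.** Set $o_0=o_k=0$. Define $\Omega=\sum_{j=0}^kS_j+\sum_{j=1}^kL_j$, where

$$\begin{aligned}S_j&=(h-c_j-\gamma_jU_j)^2+\tfrac12(u_j-t_j-\nu_jD_j)^2+\kappa_j\Big(h-o_j-\frac{\alpha_jF_j+s_jU_j}{\kappa_j}\Big)^2,\\ L_j&=(1-\lambda_j)(h-d_j-\gamma_jU_j)^2+\lambda_j(h-d_j-F_{j-1})^2 .\end{aligned} \tag{3.5}$$

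We expand using (2.5) and (3.1). Dropping the index $j$, we get

$$\begin{aligned}S+L={}&(h-c)^2+(h-d)^2+\kappa(h-o)^2+u^2+t^2-2hU\\&+\alpha(F^2-2hF)+\lambda(F_{j-1}^2-2hF_{j-1})\\&+2\gamma cU+2(1-\lambda)\gamma dU+2\lambda dF_{j-1}+2o(\alpha F+sU)\\&+2\nu(ug+tf)-2\nu^2fg .\end{aligned} \tag{3.6}$$

The same formula holds for $S_0$, without the terms that contain $d$ or $\lambda$. Since $\alpha_j+\lambda_{j+1}=1$ and $\alpha_k=1$, the sum has the form (2.1) with $\theta=3k+\kappa_0+\kappa_k$. The nonzero multipliers are listed in Table 3.1.

| Edges | Multiplier | Edges | Multiplier |
|---|---|---|---|
| $c_ju_j,\ c_jt_j$ | $\gamma_j$ | $o_jf_j,\ o_jg_j$ | $\alpha_j$ |
| $d_ju_j,\ d_jt_j$ | $(1-\lambda_j)\gamma_j$ | $o_ju_j,\ o_jt_j$ | $s_j$ |
| $d_jf_{j-1},\ d_jg_{j-1}$ | $\lambda_j$ | $u_jg_j,\ t_jf_j$ | $\nu_j$ |
| $f_jg_j$ | $1-\nu_j^2$ | | |

Table 3.1: Multipliers of the optimal certificate

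The squares in (3.5) all vanish if and only if, for all applicable $j$,

$$\begin{gathered}\gamma_jU_j=F_{j-1},\qquad s_0U_0=\kappa_0h-\alpha_0F_0,\qquad F_k=\kappa_kh-s_kU_k,\\ u_j-t_j=\nu_jD_j,\qquad c_j=h-\gamma_jU_j,\qquad d_j=c_j,\\ o_j=h-\alpha_jF_j-s_jU_j\quad(0<j<k).\end{gathered} \tag{3.7}$$

These equations express every variable in terms of the $2k+2$ free variables $\{h\}\cup R$. So $\Omega$ has nullity $2k+2$.

**The configuration.** For the vectors in $\{h\}\cup R$, prescribe $\|h\|=1$ and

$$\begin{gathered}\|f_j\|^2=\|g_j\|^2=\langle h,f_j\rangle=\langle h,g_j\rangle=P_j/2,\\ \langle g_{j-1},f_j\rangle=\langle g_{j-1},g_j\rangle=\gamma_j\nu_jP_j/2 .\end{gathered} \tag{3.8}$$

Entries involving $g_k$ are omitted, and all other inner products are zero.

We claim that this matrix is positive definite. After scaling to unit diagonal, its off-diagonal entries are $\sqrt{P_j/2}$ and $\sqrt{2\gamma_j-1}\le\sqrt{s_j}$. By Lemmas 3 and 4, we have $P_k\le1$, $P_{k-1}\le0.009$, and $P_{j-1}\le0.15P_j$. The off-diagonal row sums are therefore bounded as follows.

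- For $h$: $\sqrt{1/2}+2\sqrt{0.0045}/(1-\sqrt{0.15})<0.93$.
- For $f_k$: $\sqrt{1/2}+\sqrt{0.006}<0.79$.
- For any other row: $\sqrt{0.0045}+\max\{2\sqrt{0.1},\ \sqrt{0.1}+2\sqrt{0.006}\}<0.71$.

The claim follows by diagonal dominance. So (3.8) is realized by linearly independent vectors. Define the remaining vectors by (3.7).

For $0<j<k$, equations (3.2) and (3.8) give (2.8) directly, with $P=P_j$. For $j=0$ and $j=k$, compare with the vectors that Lemma 3 provides for $P=1/\rho_j$. These have $o=0$. The triples $(h,f_0,g_0)$ and $(h,\gamma_kU_k,f_k)$ have the same Gram matrices as their counterparts there. The other vectors of these two pentagons are the same linear combinations of the triples in both settings. So (2.8) holds for every $j$.

Lemma 3 now gives all the conditions on the pentagons and on the nodes $o_j$. The vector $d_j=c_j=h-F_{j-1}$ is orthogonal to $u_j,t_j,f_{j-1},g_{j-1}$. The edges within $R$ are covered by (3.8). We therefore have a configuration, and $\Omega$ vanishes on it.

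By (2.3) and weak duality, $W=\theta=\vartheta$. The resulting optimal pair has $\operatorname{rank}X^*=2k+2=\operatorname{nullity}Z^*$, so it is strictly complementary.

**Primal uniqueness.** By Lemma 1, every optimal $X$ comes from a configuration of value $\vartheta$. By (2.3), this configuration satisfies (3.7). Lemma 3 then gives (2.8) in pentagon $j$, with some number $P_j'$.

The equation for $F_k$ forces $P_k'=1/\rho_k$. Then $F_{j-1}=\gamma_jU_j$ forces $P_j'=P_j$ for all $j$. The edges within $R$ give the prescribed zero inner products. They also give $\langle g_{j-1},f_j\rangle=\langle F_{j-1},f_j\rangle=\gamma_j\nu_jP_j/2$, and likewise for $g_j$ when $j<k$. Hence (3.8) holds, and $X=X^*$.

**Dual uniqueness.** The difference $N$ of two dual optimal slacks is supported on $\mathcal E$ and satisfies $NX^*=0$. Thus $\sum_lN_{il}x_l=0$ at every node $i$. We eliminate edges node by node, using the linear independence of $\{h\}\cup R$.

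- The neighbors $u_j,t_j$ of $c_j$ are independent, so $N$ vanishes on the edges at $c_j$.
- The remaining neighbors of $u_j$ are $g_j$ and, when present, $d_j$ and $o_j$. The vectors $d_j=h-F_{j-1}$ and $o_j=h-\alpha_jF_j-s_jF_{j-1}/\gamma_j$ are independent and orthogonal to $D_j$, while $\langle g_j,D_j\rangle\neq0$. So $N$ vanishes at $u_j$, and in the same way at $t_j$.
- The remaining neighbors of $d_j$, $o_j$ and $g_k$ lie in $R$, so $N$ vanishes at these nodes.

Only edges within $R$ are left, and so $N=0$. The bound on $\vartheta$ follows from (3.4). □

## 4 Gauss-Newton Method

In Theorems 2 to 5 the graph is $\mathcal G_k$. We write $s=s_k\le\delta^2$ and $\theta^\circ=3k+2$. Note that $8\le\theta^\circ<\vartheta\le n/2$ and $n\le\frac73\theta^\circ$. All matrix norms are Frobenius norms unless marked otherwise.

### 4.1 Local Convergence

After the crossover, the iteration sees only the equation $ZX=0$ and the linear constraints. We exhibit a second solution of these equations.

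**Theorem 2.** *There is a nonoptimal pair $(X^\circ,Z^\circ)$ that satisfies the linear constraints of (1.1) and (1.2), and $Z^\circ X^\circ=0$, with*

$$\|X^\circ-X^*\|\le12\sqrt s,\qquad \|Z^\circ-Z^*\|\le5\theta^\circ s,\qquad \|Z^*X^\circ\|\ge0.7\,s . \tag{4.1}$$

*Its distance from $(X^*,Z^*)$ is at most $13\delta$. Consequently, any ball around $(X^*,Z^*)$ from which the full step Gauss-Newton iteration with $\mu=0$ always converges to $(X^*,Z^*)$ has radius at most $13\delta$.*

*Proof.* Let $B$ consist of $u_0,t_0$, all $c_j,d_j$ with $j\ge1$, and all nodes $o_j$. Then $|B|=3k+1$. No node of $B$ is adjacent to a node of $B\cup\{f_k,g_k\}$. Call the nodes outside $B\cup\{f_k,g_k\}$ *small*.

Set $x_i^\circ=h$ on $B$, set $x_i^\circ=0$ on the small nodes, and let

$$f_k^\circ,\ g_k^\circ=\tfrac12\big(h\pm D_k/\|D_k\|\big).$$

This is a configuration with $\sum x_i^\circ=\theta^\circ h$. So $X^\circ=(\langle x_i^\circ,x_l^\circ\rangle/\theta^\circ)$ is feasible, with objective value $\theta^\circ<\vartheta$.

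Obtain $Y^\circ$ from Table 3.1 by resetting the multipliers to

- $1$ on $f_kg_k$, and $0$ on $u_kg_k$ and $t_kf_k$;
- $\gamma_k+s$ on $c_ku_k$ and $c_kt_k$;
- $\frac12$ on $c_0u_0$ and $c_0t_0$, and $\alpha_0$ on $u_0g_0$ and $t_0f_0$.

Recall that $w_j\gamma_j+s_j=1$ and $\alpha_j+\lambda_{j+1}=1$. So the multipliers from each small node to $B$ now sum to one, and those to $f_k,g_k$ are zero. Hence $x_i^\circ+\sum_ly_{il}^\circ x_l^\circ=h$ at every node. It follows that $Z^\circ=\theta^\circ(I+Y^\circ)-E$ satisfies $Z^\circ X^\circ=0$.

*The dual distance.* We have $\nu_k\le2s$ and $|\gamma_0-\frac12|\le s/16$. Also,

$$|\alpha_0-\nu_0|\le\kappa_0-2s_0=(\kappa_0-1)+(2\gamma_0-1)\le s/4 .$$

Therefore

$$\|Y^\circ-Y\|^2\le32s^4+16s^2+4s^2+s^2/64+s^2/4\le(4.6s)^2 .$$

Since $\|I+Y\|\le n$, we get $\|Z^\circ-Z^*\|\le4.6\theta^\circ s+3s^2n\le5\theta^\circ s$.

*The primal distance.* For $j\ge1$ we have $p_{u_j}+p_{t_j}=P_{j-1}/\gamma_j\le2P_{j-1}$. So the $p_i$ of the small nodes other than $c_0$ sum to at most $3\sum_{j<k}P_j\le6s$. Since $\sum_ip_i\ge|B|+1$,

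$$\sum_{i\in B}(1-p_i)+(1-P_k)\le p_{c_0}+6s .$$

Moreover $p_{c_0}\le1-p_{u_0}=1-p_{t_0}$. It follows that $p_{c_0}$, $1-P_k$, and each $1-p_i$ with $i\in B$ are at most $6s$.

Using $\|h-F_k\|^2=1-P_k$ and $\|D_k\|^2=P_k$, we obtain $\|x_i-x_i^\circ\|\le\sqrt{6s}$ for every node. Each entry of $X^\circ-X^*$ is thus at most $(2\sqrt{6s}+s^2)/\theta^\circ\le5\sqrt s/\theta^\circ$ in absolute value. This gives the first bound in (4.1).

*The third bound.* For $i=u_k$,

$$\sum_lZ^*_{il}x_l^\circ=\vartheta\big((1-s)h+\nu_kg_k^\circ\big)-\theta^\circ h .$$

So the entries $(u_k,g_k)$ and $(u_k,f_k)$ of $Z^*X^\circ$ differ by $\vartheta\nu_k/(2\theta^\circ)\ge s/\kappa_k$. Hence $\|Z^*X^\circ\|\ge s/(\sqrt2\,\kappa_k)\ge0.7s$.

Finally, $\theta^\circ\sqrt s\le(3k+2)\delta\le1$, so the total distance is at most $13\sqrt s\le13\delta$. An iteration started at $(X^\circ,Z^\circ)$ either stays there or is undefined. □

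Since $ZX$ is bilinear, the Jacobian at the midpoint of the two roots maps their difference to zero. So $J$ is exactly singular at a point within $6.5\delta$ of the optimum.

### 4.2 Conditioning and Preconditioning

The diagonal, QR block, and graph partition preconditioners of [4] are all *separable*. That is, they replace $J$ by $JT$, where $T=\operatorname{Diag}(T_1,T_2)$ is nonsingular, $T_1$ acts on the primal variables, and $T_2$ acts on the dual variables. We write $\operatorname{cond}$ for the ratio of the extreme singular values. The change of sign in the following proof is a classical device for two-block scalings [5, 6].

**Theorem 3.** *At the optimum, every separable preconditioner satisfies*

$$\operatorname{cond}(JT)\ge\frac1{50\,n\,\delta}.$$

*Proof.* Let $\Delta X=X^\circ-X^*$ and $\Delta Z=Z^\circ-Z^*$. Expanding $Z^\circ X^\circ=0$ gives

$$J(\Delta X,\Delta Z)=-\Delta Z\Delta X,\qquad J(\Delta X,-\Delta Z)=2Z^*X^\circ+\Delta Z\Delta X .$$

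The first matrix is nonzero by Lemma 2. By (4.1), its norm is at most $60\theta^\circ s^{3/2}\le30ns^{3/2}$.

Since $T$ is separable, the two arguments have preimages under $T$ of equal norm. Hence

$$\operatorname{cond}(JT)+1\ge\frac{2\|Z^*X^\circ\|}{\|\Delta Z\Delta X\|}\ge\frac{1.4}{30n\sqrt s}.$$

The left side is at most $2\operatorname{cond}(JT)$, and $\sqrt s\le\delta$. □

No nondegenerate family is worse than doubly exponential.

**Proposition 1.** *For every nondegenerate graph on $n\ge2$ nodes, $\operatorname{cond}(J)\le2^{2^{O(n^2)}}$ at the optimum.*

*Proof.* We use the main theorem of [8]. Consider a set in $\mathbb R^N$, $N\ge2$, defined by $m$ polynomial equations, together with a polynomial objective. Suppose that all these polynomials have degree at most an even number $d$, and integer coefficients bounded by $H$ in absolute value. Then a nonzero minimum of the objective on a compact connected component has absolute value at least

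$$\big(2^{4-N/2}\max\{H,2N+2m\}\,d^N\big)^{-N2^Nd^N}.$$

Take the entries of $X,Z,\Delta X,\Delta Z$ as variables. Impose the linear constraints on $(X,Z)$, their homogeneous versions on $(\Delta X,\Delta Z)$, the equation $ZX=0$, and $\|\Delta X\|^2+\|\Delta Z\|^2=1$.

By Lemma 2, the optimum is an isolated root. Its product with the unit sphere is thus a compact component, and $\|Z\Delta X+\Delta ZX\|^2$ is positive on it. Here $d=4$, $N,m=O(n^2)$ and $H=n^{O(1)}$. This bounds the smallest singular value from below. The norm of $J$ and the change to the coordinates of [4] contribute only polynomial factors. □

### 4.3 Accuracy

A small residual need not certify even two digits of the dual solution.

**Theorem 4.** *There is a feasible $Z'\succeq0$ for (1.2) such that*

$$X^*\cdot Z'\le2\delta^4,\qquad \|Z'X^*\|\le n\delta^2,\qquad Z'_{d_1f_0}-Z^*_{d_1f_0}>\tfrac1{20}.$$

*Proof.* Let $\bar S_0$ be the form $S_0$ for $s_0=\frac12$ and $\kappa_0=1$. Then $w_0=1$ and $\alpha_0=\frac23$. Replace $S_0$ by

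$$0.99\,\bar S_0+0.01\big((h-u_0-c_0)^2+(h-t_0)^2\big).$$

Up to terms on edges, this has the expansion (3.6) with $\kappa=1$ and $\alpha=0.66$.

Now run the recursion in the proof of Lemma 4 from $\lambda_1'=0.34$, and use (3.5) for $j\ge1$. We obtain a certificate with $\theta'=3k+1+\kappa_k'\le\theta^\circ+2\delta^4$. Let $Z'$ be its matrix (2.2). Then $X^*\cdot Z'=\theta'-\vartheta\le2\delta^4$.

Since $\|X^*\|_2\le1$ and $\|Z'\|_2\le\operatorname{trace}Z'\le n^2/2$, we have

$$\|Z'X^*\|^2\le\|Z'\|_2\|X^*\|_2\,(X^*\cdot Z')\le n^2\delta^4 .$$

The two entries differ by $0.34\,\theta'-\lambda_1\vartheta\ge8(0.34-\frac13)>\frac1{20}$. □

### 4.4 Path Following

Under strict complementarity, suitable path following methods converge superlinearly [12]. We show that this phase can begin exponentially late.

For $0<\beta\le1$, let $\mathcal N(\beta)$ be the set of strictly feasible pairs with

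$$\lambda_{\min}(XZ)\ge\beta\,(X\cdot Z)/n .$$

As in [2], we count the segments of any piecewise linear path in $\mathcal N(\beta)$. The proof finds an entry of $X$ that behaves like the square root of the gap. This behavior is the known obstruction to fast convergence when strict complementarity fails [13].

**Theorem 5.** *Let $3\delta^4\le\epsilon\le1$. A piecewise linear path in $\mathcal N(\beta)$ from a point with $X\cdot Z\ge1$ to a point with $X\cdot Z\le\epsilon$ has at least*

$$\frac{\log(1/\epsilon)}{4\log(18n^2/\beta)}$$

*segments. For fixed $\beta$ and $\epsilon=3\delta^4$, this is $\Omega(2^{n/7}/\log n)$.*

*Proof.* We drop the index $k$ from the last pentagon. We claim that a point of $\mathcal N(\beta)$ with gap $\tau=X\cdot Z\in[3\delta^4,1]$ satisfies

$$\frac{\beta\sqrt\tau}{3n^2}\le X_{uu}\le3\sqrt\tau . \tag{4.2}$$

For the upper bound, note that $E\cdot X\ge\vartheta-\tau$, and take the configuration of Lemma 1. It has $W\ge7$ and $\Omega\le\tau$. By (3.5),

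$$\|u-t-\nu D\|\le\sqrt{2\tau},\qquad \|h-(F+sU)/\kappa\|\le\sqrt\tau .$$

The edges $ug$ and $tf$ give $\langle u,F\rangle=\langle u-t,f\rangle$, so $|\langle u,F\rangle|\le2s+\sqrt{2\tau}$. Since $s\le\sqrt\tau$,

$$p_u=\langle u,h\rangle\le|\langle u,F\rangle|+2s+\sqrt\tau\le7\sqrt\tau .$$

Lemma 1 now gives $\sqrt{X_{uu}}\le\tau^{1/4}+\frac12\sqrt\tau$, and so $X_{uu}\le3\sqrt\tau$.

For the lower bound, let $a=\sqrt\tau/2$. In $\mathbb R^3$, set

$$h=(1,0,0),\qquad f,g=(\tfrac12,\pm\tfrac12,0),\qquad u,t=\big(a,\pm a,\sqrt{a-2a^2}\big).$$

Let $c=d$ be the projection of $h$ on $\{u,t\}^\perp$, so that $p_c=1-a/(1-a)$. Give the other nodes of the set $B$ from Section 4.1 the vector $h$, and give all remaining nodes the vector $0$. This is a configuration of value

$$\theta^\circ-\frac{2a^2}{1-a}\ge\theta^\circ-\tau\ge\vartheta-2\tau .$$

Its feasible matrix $\tilde X$ has $\tilde X_{uu}\ge a/\vartheta\ge\sqrt\tau/n$. Also $\tilde X\cdot Z\le3\tau$, because the dual value is at most $\vartheta+\tau$. Therefore

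$$X\succeq\frac{\beta\tau}nZ^{-1}\succeq\frac{\beta\tau}{n}\,\frac{\tilde X}{\tilde X\cdot Z}\succeq\frac\beta{3n}\tilde X .$$

This proves (4.2).

Both $X_{uu}$ and the gap $z-E\cdot X$ are affine along segments. Consider a segment in $\mathcal N(\beta)$ whose ends have gaps $\tau$ and $r\tau$ in $[\epsilon,1]$, with $r<1$. Take the point with weight $\sqrt r$ on the first end. Its gap is at least $\sqrt r\,\tau$. By (4.2) at the two ends, it has $X_{uu}\le6\sqrt{r\tau}$.

The lower bound in (4.2) at this point gives $r\ge(\beta/(18n^2))^4$. Applying this to the part of each segment on which the gap lies in $[\epsilon,1]$ proves the theorem. □

## 5 Sample Values and Conclusion

### 5.1 Sample Values

Table 5.1 evaluates the bounds of Theorems 1 to 3. The entries are proved bounds and involve no numerical experiments.

| $k$ | $n$ | $\vartheta-(3k+2)$ at most | Radius at most | $\operatorname{cond}(JT)$ at least |
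|---|---|---|---|---|
| 7 | 53 | $3\times10^{-128}$ | $1.3\times10^{-31}$ | $3\times10^{28}$ |
| 10 | 74 | $3\times10^{-1024}$ | $1.3\times10^{-255}$ | $2\times10^{252}$ |
| 13 | 95 | $3\times10^{-8192}$ | $1.3\times10^{-2047}$ | $2\times10^{2044}$ |

Table 5.1: Bounds for the nondegenerate graphs $\mathcal G_k$

### 5.2 Concluding Remarks

For theta problems, uniqueness and strict complementarity alone cannot guarantee more than a doubly exponentially small radius in the local convergence theorem of [4]. Nor can a better choice of separable preconditioner give a singly exponential bound on the condition number. Any such guarantee needs further assumptions on the graph. Our examples are worst-case constructions, and do not conflict with the results for random graphs in [4].

Two questions remain open. First, the worst condition number lies between $2^{2^{\Omega(n)}}$ and $2^{2^{O(n^2)}}$, and we do not know the correct top exponent. Second, Theorem 5 applies to paths inside $\mathcal N(\beta)$. For the iteration after the crossover, which may leave the cone, we have bounded the radius of convergence but not the number of iterations.
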